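\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\F}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 5$'$}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Asymptotic Normality\\ under Stratified Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the central limit theorem of Ferman, Siqueira and Possebom for moment estimators in stratified experiments with heterogeneous treatment shares. One maximal inequality, obtained by symmetrizing under three different conditionings, delivers consistency, the rate of convergence and stochastic equicontinuity together. The proof needs no multiplier inequality for dependent weights, no design central limit theorem and no moments beyond the second. We also show that the design law of large numbers in the original statement forces the covariates to be constant, and that the theorem fails under the obvious weakening of that assumption. Our proof covers the theorem as stated. It also covers designs with nonconstant covariates and shares, provided the block shares track their target closely enough.
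\end{abstract}

\section{Introduction}\label{sec:intro}

Many experiments group similar units into small blocks and treat a fixed number of units in each, with a treated fraction that may differ between blocks. The resulting assignments are dependent, so the usual theory of moment estimators does not apply directly. Motivated by bounds on treatment effects under attrition, \citet[Theorem~1]{FSP}, henceforth FSP, state that such estimators are asymptotically normal, even when the moment functions are not smooth. Their proof (Appendices D.1--D.3) has three separate parts: a uniform law of large numbers, a central limit theorem at the true parameter, and a stochastic equicontinuity argument. The first and third rely on an inequality of \citet{HW} for empirical processes with dependent weights. The second relies on an assumed central limit theorem for the design.

We replace the first and third parts by one observation. Apart from a term that records the error in the block shares, the centered sample moment is a sum of three pieces. The summands of the first piece are independent. Those of the second are independent given the covariates. Those of the third are independent given the covariates and potential outcomes, once we take one unit from each block at a time. Textbook symmetrization bounds each piece by the Rademacher process of the underlying i.i.d.\ sample, which the Donsker assumption controls. What remains is the Lindeberg--Feller theorem at a single parameter value.

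Isolating the share error also clarifies the hypotheses. The argument in FSP invokes two conditions that their theorem does not list: moments of order $2+\delta$, and asymptotic normality of the conditional mean of the normalized moment given the covariates (see their Lemma~4). We need neither. Their design law of large numbers, on the other hand, is so strong that it holds only for constant covariates. So that our proof does not rest on this degeneracy, we carry it out under a weaker condition on the share error, which ordinary blocked designs satisfy. An example shows that some condition of this kind is unavoidable.

The closest earlier work is \citet[Theorem~3.1]{BLST}, who treat equal shares by way of the Han--Wellner inequality and whose proof FSP adapt. Their theorem is a special case of the one proved here. \citet{Cyt26} allows covariate-dependent shares for the average treatment effect, and \citet{Cyt24} studies moment estimators under stratified rerandomization with continuity conditions on the moments. At the true parameter, we use the decomposition of \citet{BLST}, which builds on \citet{BRS}.

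The tools themselves are classical. Symmetrization and contraction are in \citet{vdVW}, and conditional empirical-process arguments are used for matched pairs by \citet{JLPZ} and \citet{BJRSZ}. Splitting a dependent sum into independent subfamilies goes back to \citet[Section~5]{Hoe}; see also \citet{Jan}. Our contribution is to combine them into a single bound that holds for any Donsker class and any rule for choosing shares from the covariates.

Section~\ref{sec:setting} describes the setting. Section~\ref{sec:main} states the theorem and examines the condition on the shares, and Section~\ref{sec:conclusion} summarizes. Appendix~\ref{app:main} proves the theorem. Appendix~\ref{app:shares} proves two complementary propositions on which that proof does not depend.

\section{Setting and Assumptions under Heterogeneous Shares}\label{sec:setting}

Unit $i$ is described by $W_i=(X_i,Y_i^*(1),Y_i^*(0),S_i(1),S_i(0))$, which lists its covariates $X_i\in\mathbb R^{d_x}$, potential outcomes and potential selection indicators. Under arm $d\in\{0,1\}$ we would record $Y_i(d)=(S_i(d),S_i(d)Y_i^*(d))$. The treatment is $D_i$, and $Y_i=Y_i(D_i)$. A superscript $(n)$ stacks a variable over the $n$ units. Limits may be taken along any infinite set of sample sizes, such as the multiples of a block size.

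The covariates $X^{(n)}$ determine a partition of the units into blocks $\lambda_1,\dots,\lambda_G$ of sizes $N_g$, together with quotas $T_g\in\{1,\dots,N_g-1\}$. For $i\in\lambda_g$, let $\eta_i=T_g/N_g$. This share may depend on all of $X^{(n)}$.

Let $m(x,d,y;\theta)\in\mathbb R^{d_\theta}$ be a moment function, with $\theta\in\Theta\subset\mathbb R^{d_\theta}$, and write
\[
m_d(W,\theta)=m(X,d,Y(d);\theta),\qquad
\mu_d(x,\theta)=\E[m_d(W,\theta)\mid X=x],\qquad
\Delta=\mu_1-\mu_0 .
\]
Conditional means are computed from one fixed regular conditional law of $W$ given $X$. For a fixed measurable target share $\eta:\mathbb R^{d_x}\to[0,1]$, put $\bar\mu=\eta\mu_1+(1-\eta)\mu_0$ and
\[
\Psi_n(\theta)=\frac1n\sum_{i=1}^n m(X_i,D_i,Y_i;\theta),\qquad
\Psi(\theta)=\E[\bar\mu(X,\theta)] .
\]
FSP take $\eta(x)=\Pr(D_i=1\mid X_i=x)$, which in their framework is the same for all $i$ and $n$. In that case $\Psi(\theta)=\E[m(X_i,D_i,Y_i;\theta)]$ under Assumptions~\ref{a:iid} and~\ref{a:strat} below. The parameter $\theta_0\in\Theta$ solves $\Psi(\theta_0)=0$. The estimator $\hat\theta_n\in\Theta$ solves $\Psi_n(\hat\theta_n)=0$, although $\Psi_n(\hat\theta_n)=o_p(n^{-1/2})$ is all we require. The following are Assumptions 1--4 of FSP.

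\begin{assumption}[Sampling]\label{a:iid}
$W_1,\dots,W_n$ are i.i.d.\ with law $Q$.
\end{assumption}

\begin{assumption}[Small, homogeneous blocks]\label{a:blocks}
For some integer $\bar N$, the event $E_n=\{\max_gN_g\le\bar N\}$ has probability tending to one, and $n^{-1}\sum_g\max_{i,j\in\lambda_g}\|X_i-X_j\|^2\pto0$.
\end{assumption}

\begin{assumption}[Assignment]\label{a:strat}
Given $X^{(n)}$, the vector $D^{(n)}$ is independent of $W^{(n)}$, the blocks are randomized independently, and the treated units of $\lambda_g$ form a uniformly chosen subset of size $T_g$.
\end{assumption}

\begin{assumption}[Moments]\label{a:mom}
For $d\in\{0,1\}$ and each coordinate $s$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\inf_{\|\theta-\theta_0\|>\epsilon}\|\Psi(\theta)\|>0$ for every $\epsilon>0$;
\item $\Psi$ is differentiable at $\theta_0$, with nonsingular derivative $M$;
\item $\E\|m_d(W,\theta)-m_d(W,\theta_0)\|^2\to0$ as $\theta\to\theta_0$;
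\item for a countable set $\Theta^*\subset\Theta$, every $m_{d,s}(\cdot,\theta)$ is a pointwise limit of functions $m_{d,s}(\cdot,\theta_k)$ with $\theta_k\in\Theta^*$;
\item $\sup_{\theta\in\Theta}\E\|m_d(W,\theta)\|<\infty$, and $\{m_{d,s}(\cdot,\theta):\theta\in\Theta^*\}$ is $Q$-Donsker;
\item $x\mapsto\mu_d(x,\theta)$ is Lipschitz, uniformly over $\theta\in\Theta^*$, on a set of probability one.
\end{enumerate}
\end{assumption}

FSP impose two further conditions. Their Assumption~9 is a conditional central limit theorem for $n^{-1/2}\sum_i(D_i-\eta_i)\gamma(X_i)$, for each centered square-integrable $\gamma$. We do not use it. Their Assumption~8 is the following.

\begin{assumption}[Design law of large numbers]\label{a:lln}
For integrable $\gamma$, let
\[
\ell_n(\gamma)=\Big|\frac1n\sum_iD_i\gamma(X_i)-\E[\eta(X)\gamma(X)]\Big|
+\Big|\frac1n\sum_i(1-D_i)\gamma(X_i)-\E[(1-\eta(X))\gamma(X)]\Big| .
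\]
(a) $\ell_n(\gamma)\pto0$ for every integrable $\gamma$. (b) $\sup_j\ell_n(\gamma_j)\pto0$ for every countable collection of integrable functions $\gamma_j$.
\end{assumption}

\section{Asymptotic Normality of Moment Estimators under Heterogeneous Shares}\label{sec:main}

\subsection{Share Error and the Limit Distribution}

The population moment is built from the target $\eta(X_i)$, whereas the experiment uses $\eta_i$. We measure the effect of this difference by the \emph{share error}
\[
r_n(\theta)=\frac1n\sum_{i=1}^n\big(\eta_i-\eta(X_i)\big)\Delta(X_i,\theta).
\]
It is determined by the covariates and quotas, before any treatment is drawn or outcome observed.

\begin{assumptionprime}[Negligible share error]
Assumption~\ref{a:lln}(a) holds, and $\sqrt n\,\sup_{\theta\in\Theta}\|r_n(\theta)\|\pto0$.
\end{assumptionprime}

This is weaker than what FSP assume.

\begin{lemma}[Strength of the design law of large numbers]\label{l:lln}
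Under Assumptions~\ref{a:iid} and~\ref{a:strat}, Assumption~\ref{a:lln} implies that $X$ is almost surely constant and that Assumption~5$'$ holds.
\end{lemma}

\begin{proof}
Take $\gamma_j=j\gamma$. Since $\sup_j\ell_n(j\gamma)$ is infinite unless $\ell_n(\gamma)=0$, we get $\Pr(\ell_n(\gamma)=0)\to1$ for every integrable $\gamma$. With $\gamma=\mathbf 1_A$, the binomial variable $\sum_i\mathbf 1_A(X_i)$ therefore equals its mean with probability tending to one. By the central limit theorem, $\Pr(X\in A)\in\{0,1\}$ for every Borel set $A$, so $X$ equals some $x_0$ almost surely. With $\gamma=1$, we get $\sum_i\eta_i=\sum_iD_i=n\eta(x_0)$ with probability tending to one. On that event $r_n(\theta)=0$ for all $\theta$.
\end{proof}

Let $\Sigma_d(x)=\Var(m_d(W,\theta_0)\mid X=x)$, and define
\[
\Omega_{\eta(\cdot)}=\E\big[\eta(X)\Sigma_1(X)+(1-\eta(X))\Sigma_0(X)\big]+\Var\big[\bar\mu(X,\theta_0)\big].
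\]

\begin{theorem}[Asymptotic normality]\label{t:main}
Let Assumptions~\ref{a:iid}--\ref{a:mom} hold, together with either Assumption~\ref{a:lln} or Assumption~5$'$. Then
\begin{equation}\label{e:lin}
\sqrt n(\hat\theta_n-\theta_0)=-\frac{M^{-1}}{\sqrt n}\sum_{i=1}^n
\Big\{m(X_i,D_i,Y_i;\theta_0)-\big(D_i-\eta(X_i)\big)\Delta(X_i,\theta_0)\Big\}+o_p(1),
\end{equation}
and
\begin{equation}\label{e:clt}
\sqrt n(\hat\theta_n-\theta_0)\dto\mathcal N\big(0,\;M^{-1}\Omega_{\eta(\cdot)}M^{-1\prime}\big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:lln}, it is enough to work under Assumption~5$'$. Appendix~\ref{app:main} does so, for an arbitrary covariate distribution.
\end{proof}

Conclusion \eqref{e:clt} under Assumption~\ref{a:lln} is Theorem~1 of FSP, with their Assumption~9 removed.

\subsection{Scope of the Condition on the Shares}

Unlike Assumption~\ref{a:lln}, Assumption~5$'$ holds automatically when the blocks implement the target share up to a few leftover units.

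\begin{proposition}[Designs with leftover units]\label{p:left}
If Assumptions~\ref{a:iid}--\ref{a:mom} hold and $K_n=\#\{i:\eta_i\ne\eta(X_i)\}$ is $O_p(1)$, then Assumption~5$'$ holds.
\end{proposition}

For example, one may form pairs where $\eta(x)=1/2$ and triples where $\eta(x)=1/3$, and merge the remaining units into one of these blocks. With equal shares, $K_n=0$. Because our proof uses Assumption~\ref{a:mom}(f) only to make $\Delta(\cdot,\theta_0)$ Lipschitz, it then gives Theorem~3.1 of \citet{BLST} under their hypotheses.

One might hope instead to repair Assumption~\ref{a:lln}(b) by restricting it to well-behaved collections of functions. The theorem would then be false.

\begin{proposition}[A law of large numbers for the design is not enough]\label{p:counter}
There are a design with $\Pr(D_i=1\mid X_i)=\eta(X_i)=1/2$ and a moment function such that \eqref{e:clt} fails, although Assumptions~\ref{a:iid}--\ref{a:mom} and~\ref{a:lln}(a) hold, Assumption~9 of FSP holds, and Assumption~\ref{a:lln}(b) holds for every collection with an integrable envelope. One can also arrange that $\mu_0(\cdot,\theta_0)=\mu_1(\cdot,\theta_0)=0$.
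\end{proposition}

In the last case $\E[\sqrt n\,\Psi_n(\theta_0)\mid X^{(n)}]=0$. Adding the normality condition from Lemma~4 of FSP would therefore not rescue the weakened statement.

\section{Conclusion}\label{sec:conclusion}

With blocks of bounded size, stratified assignment changes the usual symmetrization bound only by a constant factor, once the share error has been removed. The limit theory of nonsmooth moment estimators then follows the i.i.d.\ pattern, and the one new object that heterogeneous shares require us to control is $r_n$. We have addressed the general limit theorem only. Variance estimation, label-based designs, and the verification of Assumption~\ref{a:mom} for particular estimators such as the Lee--IPW bounds of FSP are separate questions.

\appendix
\bigskip
\begin{center}\Large Appendix\end{center}

\section{Proof of Asymptotic Normality}\label{app:main}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, independent of everything else. For a countable class $\F$ of real functions of $W$, write $\|H\|_\F=\sup_{f\in\F}|Hf|$, and let
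\[
R_n(\F)=\E\Big\|\frac1{\sqrt n}\sum_{i}\varepsilon_if(W_i)\Big\|_\F,\qquad
\F_\delta=\{f-g:\ f,g\in\F,\ \|f-g\|_2<\delta\},
\]
where $\|\cdot\|_2$ is the norm of $L^2(Q)$.

We take from empirical process theory only the following facts about the i.i.d.\ process $\mathbb G_nf=n^{-1/2}\sum_i(f(W_i)-Qf)$ \citep[Lemma~2.3.11 and Corollaries~2.3.12--2.3.13]{vdVW}. Suppose $\F$ is $Q$-Donsker and $\|Q\|_\F<\infty$. Then $\F$ is totally bounded in $L^2(Q)$. Its envelope $F=\sup_{f\in\F}|f|$ satisfies $Q(F>t)=o(t^{-2})$, and so is integrable. Finally, $\E\|\mathbb G_n\|_\F=O(1)$, and $\E\|\mathbb G_n\|_{\F_{\delta_n}}\to0$ whenever $\delta_n\downarrow0$. Lemma~2.3.6 of the same book gives $R_n(\mathcal H)\le2\E\|\mathbb G_n\|_{\mathcal H}+\|Q\|_{\mathcal H}$ for any countable class $\mathcal H$ of integrable functions. Hence
\begin{equation}\label{e:donsker}
R_n(\F)=O(1),\qquad R_n(\F_{\delta_n})\to0\quad\text{whenever }\delta_n\downarrow0 .
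\end{equation}

\subsection{A Maximal Inequality for Blocked Assignment}

In this subsection, Assumptions~\ref{a:iid}--\ref{a:strat} hold and $\F$ is any countable class with an integrable envelope. The first lemma is the standard symmetrization and contraction argument, run conditionally.

\begin{lemma}[Conditional symmetrization]\label{l:sym}
Let $a_1,\dots,a_n$ be random variables in $[-1,1]$ such that the pairs $(a_i,W_i)$ are independent given a $\sigma$-field $\mathcal A$. Then
\[
\E\Big\|\frac1{\sqrt n}\sum_i\big\{a_if(W_i)-\E[a_if(W_i)\mid\mathcal A]\big\}\Big\|_\F\le2R_n(\F).
\]
\end{lemma}

\begin{proof}
Given $\mathcal A$, draw an independent copy $(a_i',W_i')_{i\le n}$ of the pairs. By Jensen's inequality, the left side is at most $\E\|n^{-1/2}\sum_i\{a_if(W_i)-a_i'f(W_i')\}\|_\F$. Given $\mathcal A$, these summands are independent and symmetric, so we may multiply them by the $\varepsilon_i$. The triangle inequality then gives the bound $2\E\|n^{-1/2}\sum_i\varepsilon_ia_if(W_i)\|_\F$. For fixed $W^{(n)}$, the expectation over the signs is a convex function of $a\in[-1,1]^n$ that takes the same value at every vertex. It is therefore largest at $a=(1,\dots,1)$.
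\end{proof}

Fix an arm $d$ and let $D_{i,d}=\mathbf 1\{D_i=d\}$. Set $(p_i,p)=(\eta_i,\eta)$ if $d=1$, and $(p_i,p)=(1-\eta_i,1-\eta)$ if $d=0$. With $\mu_f(x)=\E[f(W)\mid X=x]$, define the linear map
\[
H_{n,d}f=\frac1{\sqrt n}\sum_i\Big\{D_{i,d}f(W_i)-\E[p(X)f(W)]-\big(p_i-p(X_i)\big)\mu_f(X_i)\Big\}.
\]

\begin{lemma}[Maximal inequality]\label{l:max}
$\E\big[\mathbf 1_{E_n}\|H_{n,d}\|_\F\big]\le2(\bar N+2)R_n(\F)$.
\end{lemma}

\begin{proof}
The $i$th summand of $H_{n,d}f$ equals
\[
\big\{p(X_i)f(W_i)-\E[p(X)f(W)]\big\}
+\big(p_i-p(X_i)\big)\big\{f(W_i)-\mu_f(X_i)\big\}
+(D_{i,d}-p_i)f(W_i).
\]
Lemma~\ref{l:sym} applies to the first term with $\mathcal A$ trivial and $a_i=p(X_i)$. It applies to the second with $\mathcal A=\sigma(X^{(n)})$ and $a_i=p_i-p(X_i)$, which is $\mathcal A$-measurable.

For the third term, let $J_k$ be the set of units whose index is the $k$th smallest in their block. On $E_n$, the sets $J_1,\dots,J_{\bar N}$ partition the sample. Each $J_k$ is determined by $X^{(n)}$ and contains at most one unit per block. By Assumption~\ref{a:strat}, the variables $a_i=D_{i,d}\mathbf 1\{i\in J_k\}$ are thus independent given $\mathcal A=\sigma(W^{(n)})$, with conditional means $p_i\mathbf 1\{i\in J_k\}$. So Lemma~\ref{l:sym} applies to $\sum_{i\in J_k}(D_{i,d}-p_i)f(W_i)$ for each $k\le\bar N$. Adding the $\bar N+2$ bounds proves the claim.
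\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{app:proof}

Step~2 below uses the decomposition and imbalance bound of \citet{BLST}, and combines the terms by conditioning as in Lemma~4 of FSP. Step~3 is the usual argument for $Z$-estimators \citep[Chapter~5]{vdV}. We study the process
\begin{equation}\label{e:Z}
Z_n(\theta):=\sqrt n\big\{\Psi_n(\theta)-\Psi(\theta)-r_n(\theta)\big\}
=H_{n,1}m_1(\cdot,\theta)+H_{n,0}m_0(\cdot,\theta),
\end{equation}
where $H_{n,d}$ acts on each coordinate.

\paragraph{Step 1: Uniform control.}
We claim that
\begin{equation}\label{e:unif}
\sup_{\theta\in\Theta}\|Z_n(\theta)\|=O_p(1),\qquad
Z_n(\tilde\theta_n)-Z_n(\theta_0)\pto0\quad\text{whenever }\tilde\theta_n\pto\theta_0 .
\end{equation}
Fix $d$ and $s$, and let $f_\theta=m_{d,s}(\cdot,\theta)$ and $\F=\{f_\theta:\theta\in\Theta^*\}$. By Assumption~\ref{a:mom}(e), the facts above apply to $\F$. By Assumption~\ref{a:mom}(d), each $f_\theta$ is the pointwise limit of a sequence $f_k\in\F$. Since $\F$ is totally bounded, $f_k\to f_\theta$ in $L^2(Q)$ as well. By dominated convergence, $\mu_{f_k}\to\mu_{f_\theta}$ on the probability-one set $\{\mu_F<\infty\}$, and $H_{n,d}f_k\to H_{n,d}f_\theta$ whenever all $X_i$ lie in that set. Thus $f_{\theta_0}$ is square-integrable, Assumption~\ref{a:mom}(f) extends to $\theta_0$, and almost surely, for all $\theta$ and $\delta$,
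\[
|H_{n,d}f_\theta|\le\|H_{n,d}\|_\F,\qquad
|H_{n,d}(f_\theta-f_{\theta_0})|\le\|H_{n,d}\|_{\F_\delta}\quad\text{if }\|f_\theta-f_{\theta_0}\|_2<\delta .
\]
By Assumption~\ref{a:mom}(c), there are $\delta_n\downarrow0$ with $\Pr(\|f_{\tilde\theta_n}-f_{\theta_0}\|_2<\delta_n)\to1$. Apply Lemma~\ref{l:max} to $\F$ and to $\F_{\delta_n}$. Since $\Pr(E_n)\to1$, Markov's inequality and \eqref{e:donsker} give \eqref{e:unif}.

\paragraph{Step 2: The limit at $\theta_0$.}
Drop $\theta_0$ from the notation, and let $u_{i,d}=m_d(W_i)-\mu_d(X_i)$. Since $\mu_{D_i}(X_i)=\bar\mu(X_i)+(D_i-\eta(X_i))\Delta(X_i)$,
\[
Z_n(\theta_0)=
\underbrace{\frac1{\sqrt n}\sum_i\bar\mu(X_i)}_{C_n}
+\underbrace{\frac1{\sqrt n}\sum_iu_{i,D_i}}_{U_n}
+\underbrace{\frac1{\sqrt n}\sum_i(D_i-\eta_i)\Delta(X_i)}_{I_n}.
\]

Given $X^{(n)}$, the block sums in $I_n$ are independent and centered. Because $\sum_{i\in\lambda_g}(D_i-\eta_i)=0$, we may replace $\Delta(X_i)$ in block $g$ by $\Delta(X_i)-\Delta(X_j)$, for any fixed $j\in\lambda_g$. If $L$ is the Lipschitz constant of $\Delta$, then
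\[
\E\big[\|I_n\|^2\mid X^{(n)}\big]\le L^2\Big(\max_gN_g\Big)^2\,\frac1n\sum_g\max_{i,j\in\lambda_g}\|X_i-X_j\|^2\pto0 ,
\]
so $I_n\pto0$.

Given $\mathcal A_n=\sigma(X^{(n)},D^{(n)})$, the $u_{i,D_i}$ are independent and centered, by Assumptions~\ref{a:iid} and~\ref{a:strat}. By Assumption~\ref{a:lln}(a),
\[
\Var(U_n\mid\mathcal A_n)=\frac1n\sum_i\Sigma_{D_i}(X_i)\pto V:=\E\big[\eta(X)\Sigma_1(X)+(1-\eta(X))\Sigma_0(X)\big].
\]
For each $\epsilon>0$, the conditional Lindeberg sum has expectation at most
$\sum_d\E[\|u_{1,d}\|^2\mathbf 1\{\|u_{1,d}\|>\epsilon\sqrt n\}]$, which tends to zero. The Lindeberg--Feller theorem, applied along subsequences on which these conditional quantities converge almost surely, gives $\E[e^{\mathrm it'U_n}\mid\mathcal A_n]\pto e^{-t'Vt/2}$ for every $t$.

The term $C_n$ is $\mathcal A_n$-measurable, and its summands are i.i.d.\ with mean $\Psi(\theta_0)=0$. By bounded convergence and the ordinary central limit theorem,
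\[
\E e^{\mathrm it'(C_n+U_n)}=\E\big[e^{\mathrm it'C_n}\big]\,e^{-t'Vt/2}+o(1)\to e^{-t'\Omega_{\eta(\cdot)}t/2}.
\]
Hence $Z_n(\theta_0)=C_n+U_n+o_p(1)\dto\mathcal N(0,\Omega_{\eta(\cdot)})$.

\paragraph{Step 3: Inversion.}
Evaluate \eqref{e:Z} at $\hat\theta_n$. Assumption~5$'$ and the first part of \eqref{e:unif} give
\[
\sqrt n\,\Psi(\hat\theta_n)=-Z_n(\hat\theta_n)+o_p(1)=O_p(1).
\]
Thus $\hat\theta_n\pto\theta_0$ by Assumption~\ref{a:mom}(a). By Assumption~\ref{a:mom}(b) and the second part of \eqref{e:unif}, the same display now reads
\[
\big(M+o_p(1)\big)\sqrt n(\hat\theta_n-\theta_0)=-Z_n(\theta_0)+o_p(1).
\]
Since $M$ is nonsingular, Step~2 gives $\sqrt n(\hat\theta_n-\theta_0)=-M^{-1}(C_n+U_n)+o_p(1)$. This is \eqref{e:lin}, and \eqref{e:clt} follows. \qed

\begin{remark}[The exact requirement on the shares]
Steps 1 and 2 place no condition on $r_n$. If the rate in Assumption~5$'$ is weakened to $\sup_\theta\|r_n(\theta)\|\pto0$, Step~3 still gives consistency, and its last display acquires the extra term $-\sqrt n\,r_n(\hat\theta_n)$ on the right. The expansion \eqref{e:lin} then holds if and only if $\sqrt n\,r_n(\hat\theta_n)\pto0$.
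\end{remark}

\section{Proofs for the Condition on the Shares}\label{app:shares}

\subsection{Proof of Proposition~\ref{p:left}}

For integrable $\gamma$, the law of large numbers in $L^1$ gives $n^{-1/2}R_n(\{\gamma\})\to0$. Lemma~\ref{l:max} then gives $n^{-1/2}H_{n,d}\gamma\pto0$, and so
\[
\ell_n(\gamma)\le\sum_dn^{-1/2}|H_{n,d}\gamma|+2K_n\max_i|\gamma(X_i)|/n\pto0 .
\]
Next, let $F$ be the sum, over arms and coordinates, of the envelopes in Step~1. Then $Q(F>t)=o(t^{-2})$ and
\[
\sqrt n\sup_\theta\|r_n(\theta)\|\le K_n\,\E\big[n^{-1/2}\max_iF(W_i)\mid X^{(n)}\big].
\]
The last factor has expectation at most $\int_0^\infty\min\{1,nQ(F>t\sqrt n)\}\,dt$, which tends to zero by dominated convergence. \qed

\subsection{Proof of Proposition~\ref{p:counter}}

Let $X_i$ be uniform on $\{-1,1\}$. There is no attrition, and both potential outcomes equal $Y_i^*\sim\mathcal N(1,1)$, independent of $X_i$. Let $n$ be a large multiple of four, and let $k_n=\lfloor n^{7/8}\rfloor$. The last four units form one block. Sort the other units by $X_i$, breaking ties by index, and cut the list into blocks of four. The first $k_n$ blocks of this list have quota $2+X_n$. All other blocks have quota $2$.

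Since $X_n$ is centered and independent of $X_1,\dots,X_{n-4}$, we have $\Pr(D_i=1\mid X_i)=1/2$ for every $i$. At most two blocks contain both covariate values. This gives Assumption~\ref{a:blocks} and the bounds
\[
\Big|\sum_i(D_i-\eta_i)\gamma(X_i)\Big|\le8\max|\gamma|,\qquad
\Big|\sum_i\big(D_i-\tfrac12\big)\gamma(X_i)\Big|\le(8+k_n)\max|\gamma| .
\]
By the first bound, Assumption~9 of FSP holds with limiting variance zero. By the second, $\ell_n(\gamma)\pto0$ uniformly over any uniformly bounded collection. On a two-point space, these are exactly the collections with an integrable envelope.

Note that $n^{-1}\sum_i(2D_i-1)=2X_nk_n/n$ and that $\xi_n:=2n^{-1/2}\sum_iD_i(Y_i^*-1)=O_p(1)$. Take $\Theta=[-2,2]$. For both moment functions below, $m_d(\cdot,\theta)$ is a fixed square-integrable function of $Y^*$ plus a constant that is continuous in $\theta$, and $\Psi(\theta)=\theta_0-\theta$. Thus Assumption~\ref{a:mom} holds. In both cases \eqref{e:clt} would give the limit $\mathcal N(0,2)$, and the continuous function $\Psi_n$ has a zero in $\Theta$ with probability tending to one.

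First let $m=2DY^*-\theta$, so that $\theta_0=1$. At the zero, $\sqrt n(\hat\theta_n-1)=\xi_n+2X_nk_n/\sqrt n$, which is not tight.

Second, let $m=2D(Y^*-1)-\theta+(2D-1)|\theta|^{1/2}$, so that $\theta_0=0$ and $\mu_d(\cdot,0)=0$. At a zero, $t_n=\sqrt n\,\hat\theta_n$ satisfies
\[
2X_nk_nn^{-3/4}|t_n|^{1/2}=t_n-\xi_n .
\]
Since $k_nn^{-3/4}\to\infty$, tightness of $t_n$ would force $t_n\pto0$. So \eqref{e:clt} fails again. \qed

\end{document}
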